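# Limits to improving the rigid motion estimator of the $K$ function for Poisson cluster processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The rigid motion edge correction for the $K$ function is known to be asymptotically optimal for a Poisson process. This work asks how much another correction can gain when the process is clustered. We maximize the ratio of variances over Poisson cluster processes and over nonnegative unbiased pair weights, which may be tuned to the process, first taking the intensity as known. For segments of a common length, the largest ratio for $K(t)$ never exceeds $3+2\sqrt2$, and it is at least $\pi^2/2$ in the limit as $t$ approaches that length. For exponentially distributed lengths it tends to exactly 16 as $t\to\infty$. It is bounded for a square window, but for a disk of unit diameter it has exact order $\log^2(1-t)$ as $t\to1$. The lower bounds also hold for the modified estimators of Stein and of Picka, which estimate the intensity. For identical windows the upper bounds extend to these estimators, with a factor of linear order in the strength of clustering. Under strong clustering, Picka's modification can be arbitrarily worse than no modification.

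Key words: Reduced second moment function; edge correction; cluster process; maximal function.

AMS subject classifications: Primary 62M30; secondary 60G55, 42B25.

Running title: Limits to edge correction

## 1. *Introduction*

An edge-corrected estimator of the $K$ function of a stationary point process gives each observed pair of events a weight. Unbiasedness fixes the integral of this weight over the positions that a pair with a given separation can occupy in the observation windows. It does not say how the weight should be divided among those positions. The rigid motion, or translation, correction of Ohser and Stoyan (1981) divides it equally.

For a Poisson process, equal division is the right choice. Stein (1993) proved that a modified rigid motion estimator is asymptotically optimal in a large class when a single window grows. Stein, Quashnock and Loh (2000), motivated by absorbers along lines of sight to quasars, proved the corresponding result for many bounded segments. For mixed Poisson processes they also ranked three ways of estimating the intensity, keeping the pair weights fixed. They recommended the rigid motion correction with a modification due to Picka (1996), noting that they knew of no case in which this estimator does much worse than the other two versions.

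The processes of interest in cosmology are clustered, and for these the choice of weights is much less well understood. Stein (1995) treats distances that are large compared with the range of dependence. Limit theorems such as that of Biscio and Svane (2022) concern a growing window, in which few events are near an edge. Stoyan and Stoyan (2000) adapt the estimator of the intensity to given weights. Comparisons under clustering rest mainly on simulations of particular models (Kerscher, Szapudi and Szalay 2000, Vargas-Magaña et al. 2013, Gabriel 2014). We know of no earlier bound, valid over a nonparametric class of clustered processes, on what a change of weights can achieve. This work gives such bounds, together with examples that attain them or come close.

Section 2 defines the comparison. The process may be any Poisson cluster process whose cluster size has a fourth moment. The competitor may use any bounded nonnegative weights that are unbiased under stationarity, and may choose them knowing the law of the process. We write $\rho(t)$ for the largest factor by which it can reduce the variance of the modified estimator of $K(t)$ with known intensity.

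Section 3 shows that, if nonnegative weighted integrals of $dK$ are allowed as targets, the largest factor equals the squared norm of a maximal operator determined by the windows. This gives an upper bound for $\rho(t)$. Lower bounds for $\rho(t)$ are harder, because $K(t)$ counts every pair within distance $t$. One cannot put $n$ chosen pairs into a cluster without also creating about $n^2$ others.

Section 4 treats segments. With equal lengths, $\rho(t)<5.83$ at every distance, and $\rho(t)>4.93$ at distances close to the length. With exponential lengths, $\rho(t)\to16$. For general lengths, the possible gain is controlled by a coefficient of variation.

Section 5 contains the main example. For a square window $\rho(t)$ is bounded, whereas for a disk of unit diameter it grows like $\log^2(1-t)$. The clusters that attain this order consist of Cantor sets placed at the ends of many diameters.

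Section 6 carries the results over to estimators that do not know the intensity. It also gives a cluster process for which the recommended estimator is arbitrarily worse than both of its rivals.

Several tools come from other subjects. We use the maximal inequalities of Grafakos and Montgomery-Smith (1997), Strömberg (1978) and Katz (1999). The duality between maximal functions and sums of indicators is standard in harmonic analysis, as are the test function and the counting of pairwise intersections used for the disk; see Córdoba (1977). For equal segments and freely chosen pairs, the underlying deterministic problem has the same form as the analysis of average rate scheduling. There Yao, Demers and Shenker (1995) obtained the bounds 4 and 8 for quadratic cost; see also Bansal et al. (2011). Our Proposition 2(b) uses a splitting into two one-sided problems that parallels theirs.

## 2. *Methodology*

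Let $X_1,\ldots,X_p$ be independent copies of a simple stationary point process $X$ on $\mathbb R^d$, with intensity $\lambda>0$ and finite fourth moments. We observe $X_j$ in a bounded open set $W_j$. Put
$$U(v)=\sum_j|W_j\cap(W_j+v)|,$$
and fix $t>0$ such that $U(v)>0$ whenever $|v|\le t$. For segments $W_j=(0,Q_j)$, we also allow sums over $j$, including sums of variances, to be replaced by integrals against a length distribution $H$ with finite second moment. This describes a design with many segments.

An *edge correction* $e$ is a uniformly bounded family of symmetric measurable functions $e_j\ge0$, with $e_j$ vanishing off $W_j\times W_j$, such that
$$\sum_j\int e_j(x,x+v)\,dx=1,\qquad 0<|v|\le t.\tag{1}$$
The rigid motion correction, indicated by the subscript $R$, takes $e_j(x,y)=1/U(y-x)$ on $W_j\times W_j$. On the line, the isotropic correction also satisfies (1). In higher dimensions, weights that are unbiased only under isotropy are excluded.

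Let $w\ge0$ be bounded and measurable on $[0,\infty)$ and vanish beyond $t$, with $K_0=\int w(|v|)\,dv>0$. The target is $K_w=\int w\,dK$, which equals $K_0$ for a Poisson process. The choice $w=1_{[0,t]}$ gives $K(t)$. Other choices give increments of $K$ and smoothed pair correlations. We measure the strength of clustering by $\xi=K_w/K_0-1$.

Set $\phi_j(x,y)=w(|x-y|)e_j(x,y)$ for $x\ne y$, $\phi_j(x,x)=0$ and $h_j(x)=\int\phi_j(x,y)\,dy$. Define
$$T=\sum_j\sum_{x,y\in X_j}\phi_j(x,y),\qquad \hat\lambda=\frac{\sum_jX_j(W_j)}{U(0)},\qquad \breve\lambda=\frac1{K_0}\sum_j\sum_{x\in X_j}h_j(x).$$
By (1), these have means $\lambda^2K_w$, $\lambda$ and $\lambda$. Apart from asymptotically negligible terms, the three estimators studied by Stein, Quashnock and Loh (2000) are
$$\tilde K=T/\hat\lambda^2,\qquad \hat K=\tilde K-2K_0(\breve\lambda/\hat\lambda-1),\qquad \breve K=T/\breve\lambda^2.$$
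The second is Stein's modification and the third is Picka's. They are analogs of the estimators of Landy and Szalay (1993) and Hamilton (1993), respectively.

Put $\psi=T-2\lambda K_0\breve\lambda$. After multiplication by $\lambda^2$, and up to additive constants, the first-order expansions of the three estimators are
$$\begin{aligned}
\tilde\psi&=\hat\psi+2\lambda K_0(\breve\lambda-\hat\lambda),\\
\hat\psi&=\psi-2\lambda(K_w-K_0)\hat\lambda,\\
\breve\psi&=\psi-2\lambda(K_w-K_0)\breve\lambda.
\end{aligned}\tag{2}$$
Write $\tilde V_e,\hat V_e,\breve V_e$ and $V_e$ for the variances of $\tilde\psi,\hat\psi,\breve\psi$ and $\psi$. The first three, divided by $\lambda^4$, are the asymptotic variances under replication of the design.

The quantity $V_e/\lambda^4$ is the exact variance of $\psi/\lambda^2+2K_0$, which is $\hat K$ with the true intensity in place of $\hat\lambda$. Also, $V_e$ is the asymptotic variance of $T-K_0\breve\lambda^2$, which estimates the excess pair count $\lambda^2(K_w-K_0)$ without knowledge of $\lambda$. We work with $V_e$ until Section 6.

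The contribution of each window to $\psi$ is, up to a constant, a quadratic form in the centered process. If $\kappa_k$ denotes the $k$th cumulant measure of $X$, it follows that
$$V_e=\sum_j\int\phi_j(x,y)\phi_j(x',y')\{\kappa_4(dx,dy,dx',dy')+2\kappa_2(dx,dx')\kappa_2(dy,dy')\}.\tag{3}$$
When the windows are identical, convexity shows that averaging $e_j$ over $j$ cannot increase any of the four variances. In that case we may take $p=1$.

A *Poisson cluster process* is the union of the sets $C-u$, where the pairs $(C,u)$ form a Poisson process with intensity $\nu(dC)\,du$. Here $\nu$ is a measure on finite nonempty subsets of $\mathbb R^d$, and we assume $\int(\#C)^4\,d\nu<\infty$. For such a process,
$$\kappa_k=\iint\Big(\sum_{a\in C}\delta_{a-u}\Big)^{\otimes k}du\,\nu(dC),\qquad \lambda^2(K_w-K_0)=\int\sum_{a\ne b\in C}w(|a-b|)\,\nu(dC).$$

Define $\rho(t)$ as the supremum of $V_R/V_e$ over all Poisson cluster processes and all edge corrections, with $w=1_{[0,t]}$. Define $\rho^*(t)\ge\rho(t)$ by taking the supremum over $w$ as well.

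## 3. *The largest possible gain*

It helps to hold a cluster still and move the windows. Let $\mu$ be the measure on pairs $(u,j)$ that integrates over $u\in\mathbb R^d$ and sums over $j$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The placements from which both $a$ and $b$ are visible form the set
$$I(a,b)=\{(u,j):a-u\in W_j,\ b-u\in W_j\},$$
which has measure $U(b-a)$. Condition (1) says that $e_{a,b}(u,j)=e_j(a-u,b-u)$ is a probability density on $I(a,b)$. For the rigid motion correction it is the uniform density.

For finite sets $C$ and $C'$, let $L_e(C,C')=\sum w(|a-b|)e_{a,b}$, where the sum is over $a\in C$ and $b\in C'$ with $a\ne b$. For a Poisson cluster process, (3) becomes
$$\begin{aligned}
V_e&=\int\|L_e(C,C)\|^2\,\nu(dC)+D_e,\\
D_e&=2\iiint\|L_e(C,C'+z)\|^2\,dz\,\nu(dC)\,\nu(dC').
\end{aligned}\tag{4}$$
Suppose a linear statistic $\sum_j\sum_{x\in X_j}c_j(x)$ is added to $\psi$. The formulas for $\kappa_2$ and $\kappa_3$ show that the only change in (4) is to add $\sum_{a\in C}c_j(a-u)$ to $L_e(C,C)(u,j)$. In particular, all four variances are at least $D_e$.

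Now define the maximal operator
$$Mg(u,j)=\sup\Big\{\frac1{U(b-a)}\int_{I(a,b)}|g|\,d\mu:\ (u,j)\in I(a,b),\ 0<|a-b|\le t\Big\},$$
and let $\|M\|$ be its norm on $L^2(\mu)$.

**Proposition 1.** *For every design in Section 2, $\rho^*(t)=\|M\|^2$.*

The upper bound is short. For $g\ge0$, the average of $g$ over $I(a,b)$ is at most $Mg$ at every point of $I(a,b)$. It is therefore at most $\int e_{a,b}\,Mg\,d\mu$. Summing over pairs gives $\langle L_R,g\rangle\le\langle L_e,Mg\rangle$, so $\|L_R\|\le\|M\|\,\|L_e\|$. By (4),
$$V_R\le\|M\|^2V_e\qquad\text{and}\qquad D_R\le\|M\|^2D_e.\tag{5}$$

The reverse inequality, like all our lower bounds on $\rho$ and $\rho^*$, comes from the following lemma. It turns a finite configuration into a sequence of processes. The remaining proofs are in the appendix.

**Lemma 1.** *Let $C$ be a finite set, and let $w$ be continuous at $0$ and at every distance occurring in $C$. To each $(a,b)\in C\times C$ with $w(|a-b|)>0$, assign a set $B(a,b)=B(b,a)\subset I(a,b)$ of positive measure. Assume that there is at least one such pair, that $B(a,a)=I(a,a)$, and that translated pairs receive translated sets. Put*
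$$A=\sum_{a,b}w(|a-b|)\frac{1_{I(a,b)}}{\mu\{I(a,b)\}},\qquad F=\sum_{a,b}w(|a-b|)\frac{1_{B(a,b)}}{\mu\{B(a,b)\}}.$$
*Then there are an edge correction $e$ and a sequence of Poisson cluster processes with $\xi\to0$ along which $V_R/V_e$, $\hat V_R/\hat V_e$ and $\breve V_R/\breve V_e$ all tend to $\|A\|^2/\|F\|^2$.*

## 4. *Observations on segments*

**Proposition 2.** *Suppose all windows are segments of length $Q$, and $t<Q$.*

*(a) We have $\rho(t)\le\rho^*(t)\le3+2\sqrt2$. Moreover,*
$$\lim_{t\uparrow Q}\rho^*(t)=3+2\sqrt2\qquad\text{and}\qquad\liminf_{t\uparrow Q}\rho(t)\ge\frac{\pi^2}2.$$

*(b) For any stationary process with $\kappa_2\ge0$ and $\kappa_4\ge0$, whether or not it is a Poisson cluster process, $V_R\le8V_e$ for all $e$ and $w$.*

The rigid motion variance diverges as $t\uparrow Q$ even for a Poisson process, yet these bounds do not depend on $t$. Part (b) covers log Gaussian Cox processes with a continuous nonnegative covariance function $c$. Their product densities are $\lambda^k\prod_{i<j}\exp c(x_i-x_j)$ (Møller, Syversveen and Waagepetersen 1998). Hence their factorial cumulant densities are sums, over connected graphs, of products of nonnegative terms.

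The requirement $e\ge0$ cannot be dropped for any $t$. Let $C$ consist of $n$ points very near 0, followed by a chain of $n^2$ points with gaps near $t/3$, and let all distances in $C$ be distinct. There are $O(n^2)$ pairs within distance $t$. The union of their intervals $I(a,b)$ is an interval whose length has order $n^2$. With signed weights, any amount of mass can be passed through the overlaps of these intervals, so $L_e(C,C)$ can be made constant on the union. Then $\|L_e(C,C)\|^2=O(n^2)$, while $\|L_R(C,C)\|^2$ has order $n^4$. Taking $\nu=\alpha\delta_C$ with $\alpha\to0$ makes the second term in (4) negligible, so the variance ratio is unbounded.

For unequal lengths, let $Q$ have the length distribution $H$, which is the empirical distribution in a finite design. Put
$$\Delta=\sup_{0<r\le t}\frac{E\{(Q-r)^2\mid Q>r\}}{\{E(Q-r\mid Q>r)\}^2}.$$
Thus $\Delta-1$ is the largest squared coefficient of variation of the room available to a pair, among the segments that can hold it.

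**Proposition 3.** *(a) There is an absolute constant $c$ such that, for every $H$ with finite second moment and every $t$ with $P(Q>t)>0$,*
$$\Delta\le\rho^*(t)\le c\Delta^2.$$

*(b) If $H$ is exponential, then $\rho(t)\le\rho^*(t)\le16$ for all $t$, and $\rho(t)\to16$ as $t\to\infty$.*

By (a), $\rho^*$ is bounded over a family of designs and distances if and only if $\Delta$ is. For lengths $Q_j$ proportional to $j$, as in the simulations of Stein, Quashnock and Loh (2000), the positive values of $Q_j-r$ form an arithmetic progression. Hence $\Delta\le2$ for every $p$ and every $t$ less than the longest length.

## 5. *Squares and disks*

In the plane, the existence of a uniform bound depends on the shape of the window.

**Proposition 4.** *(a) If all windows equal a given box in $\mathbb R^d$ and $t$ is less than its shortest side, then $\rho^*(t)\le(3+2\sqrt2)^d$.*

*(b) If all windows are disks of diameter 1 in $\mathbb R^2$, there are absolute constants $c_1,c_2>0$ such that, for all $t<1$ sufficiently near 1,*
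$$c_1\log^2(1-t)\le\rho(t)\le\rho^*(t)\le c_2\log^2(1-t).$$

For a box, the sets $I(a,b)$ are boxes with parallel sides. For a disk they are lenses, and nearly antipodal pairs give thin lenses that can point in any direction. When many lenses cross, the rigid motion estimator takes a very large value on a small set of placements. A correction that avoids the middle of each lens removes this peak.

The obstacle is that the ends of different diameters also form pairs, and their contribution can hide the gain. We therefore replace each end of each diameter by a Cantor set of dimension $1/2$. The same events then produce thin lenses at many scales, while the number of unwanted pairs is unchanged relative to the square of the cluster size. At this dimension every scale contributes equally, and $K(t)$ itself attains the order allowed by Proposition 1.

## 6. *The effect of estimating the intensity*

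By Lemma 1, the lower bounds in Propositions 1–4 hold equally for $\hat K$ and $\breve K$. They do so along processes for which $K_w/K_0\to1$. Thus a value of $K(t)$ close to the Poisson value does not imply that the rigid motion weights are close to optimal.

The upper bounds transfer with a factor that depends on $\xi$.

**Proposition 5.** *Suppose all windows equal $W$ and $0\le w\le1$. There is a constant $c$, depending only on $W$, such that for every Poisson cluster process and every edge correction,*
$$\max(\hat V_R,\breve V_R)\le\rho^*(t)\big\{1+c(\xi/K_0)^{1/2}\big\}^2\min(\hat V_e,\breve V_e).$$

In particular, over processes with $\xi\le1$, the largest gain for $\hat K$ or $\breve K$ as an estimator of $K(t)$ stays bounded as $t$ approaches the side of a square. For the disk it has exact order $\log^2(1-t)$.

The linear growth in $\xi$ in Proposition 5 is unavoidable, even when $e$ is the rigid motion correction. For $W=(0,1)$, $w=1_{[0,t]}$ and the corresponding rigid motion function $h$, put
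$$\beta=\int_0^1\Big\{\frac{h(x)}{2t}-1\Big\}^2dx,\qquad b_t=\frac{2t\beta}{-\log(1-t)}.$$
Both are positive, since $h$ is continuous and not constant on $(0,1)$.

**Proposition 6.** *Consider estimating $K(t)$ from segments of length 1, with $0<t<1$. For every $\xi_0>0$ there is a sequence of Poisson cluster processes along which*
$$\xi\to\xi_0,\qquad \frac{\breve V_R}{\hat V_R}\to1+b_t\xi_0,\qquad \frac{\tilde V_R}{\hat V_R}\to1+\frac{b_t}{\xi_0}.$$

In these processes, half the events are isolated and half belong to large tight clumps. Stein, Quashnock and Loh (2000) proved that $\breve V_R\le\hat V_R<\tilde V_R$ for mixed Poisson processes. Here $\breve V_R$ is eventually the largest of the three whenever $\xi_0>1$, and by an arbitrary factor when $\xi_0$ is large.

## 7. *Summary*

For Poisson cluster processes, nonnegative weights and known intensity, the variance of the modified rigid motion estimator is within a fixed factor of the best possible on equal segments, on exponential segments and on boxes. On a disk the factor grows as the square of a logarithm. For identical windows, the same distinction holds for the two modified ratio estimators when the clustering is bounded. Under strong clustering, the choice between these two estimators can matter by an arbitrarily large factor.

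Two gaps remain. For $K(t)$ itself on equal segments, we have located the best uniform constant only between $\pi^2/2$ and $3+2\sqrt2$. For general lengths, the two bounds in Proposition 3(a) involve different powers of $\Delta$.

## Appendix. *Proofs*

We write $\lesssim$ and $\asymp$ for bounds up to absolute constants. Two published results are used.

(i) The uncentered Hardy–Littlewood operator $M_1g(x)=\sup_{I\ni x}|I|^{-1}\int_I|g|$, where $I$ ranges over intervals, has norm $1+\sqrt2$ on $L^2(\mathbb R)$. Its analog over boxes with sides parallel to the axes has norm $(1+\sqrt2)^d$ on $L^2(\mathbb R^d)$ (Grafakos and Montgomery-Smith 1997).

(ii) The analogous operator over all rectangles with a side in one of $N\ge2$ equally spaced directions has norm $O(\log N)$ on $L^2(\mathbb R^2)$ (Strömberg 1978; Katz 1999 treats arbitrary directions).

**Proof of Lemma 1.** A correction is specified by choosing a density $e_{0,v}$ on $I(0,v)$ for one member of each pair $\pm v$. The assigned sets determine $B(0,v_i)$ for finitely many nonzero separations $\pm v_i$. For $v$ in a small neighborhood of $v_i$, take the uniform density on $B(0,v_i)\cap I(0,v)$. Away from the $\pm v_i$, use the rigid motion correction. The result is bounded. By continuity of translations in $L^2$, the map $(a,b)\mapsto w(|a-b|)e_{a,b}$ converges at each point of $C\times C$ to the corresponding term of $F$.

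Form $C_n$ by replacing each point of $C$ with $n$ distinct points within $1/n$ of it. Then $n^{-2}L_e(C_n,C_n)\to F$ and $n^{-2}L_R(C_n,C_n)\to A$ in $L^2(\mu)$. Take
$$\nu=n^{-1/2}\delta_{C_n}+n^{3/2}\delta_{\{0\}}.$$
The first terms of $V_e$ and $V_R$ in (4) are asymptotic to $n^{7/2}\|F\|^2$ and $n^{7/2}\|A\|^2$. Since
$$\operatorname{var}X(W_j)\le|W_j|\int(\#C)^2\,d\nu=|W_j|\,O(n^{3/2}),$$
both $D_e$ and $D_R$ are $O(n^3)$. Finally, $\lambda\sim n^{3/2}$ and $\lambda^2(K_w-K_0)=O(n^{3/2})$. Hence $\xi\to0$, and $\hat\psi-\psi$ and $\breve\psi-\psi$ have variances $O(n^{3/2})$. $\square$

**Proof of Proposition 1.** In view of (5), only the lower bound remains. Take $g\ge0$ with $\|g\|=1$, and any $c$ with $0<c<\|Mg\|$.

The windows are open and the averages defining $Mg$ are continuous in $(a,b)$. The supremum may therefore be restricted to any dense sequence of pairs $(a_i,b_i)$ with $0<|a_i-b_i|<t$. Choose the sequence so that all distances among its points are distinct. Write $I_i=I(a_i,b_i)$, and let $g_i$ be the average of $g$ over $I_i$.

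By monotone convergence, $G=\max_{i\le m}g_i1_{I_i}$ has $\|G\|>c$ for some $m$. Partition $\{G>0\}$ into sets $B_i\subset I_i$ on which $G=g_i$, and discard the indices with $\mu(B_i)=0$. Let $C$ consist of the remaining $a_i$ and $b_i$, and put $B(a_i,b_i)=B_i$. Choose a continuous $w$ that equals $g_i\mu(B_i)/2$ at $|a_i-b_i|$ and vanishes at 0 and at all other distances in $C$. In Lemma 1 we then have $F=G$ and
$$\|A\|\ge\langle A,g\rangle=\sum_ig_i^2\mu(B_i)=\|F\|^2.$$
Thus $\rho^*(t)\ge\|F\|^2>c^2$. $\square$

**Proof of Proposition 2.** Take $p=1$ and $Q=1$.

(a) For $a<b$ we have $I(a,b)=(b-1,a)$. Thus $M$ is the maximal operator over intervals with lengths in $[1-t,1)$. By (i), its norm is at most $1+\sqrt2$. By monotone convergence and rescaling of test functions, the norm tends to this value as $t\uparrow1$.

To bound $\rho(t)$ below, let $C$ consist of the points $a_i=\epsilon i^4$ and $b_j=1-\epsilon j^4$, for $1\le i,j\le n$ and small $\epsilon$. Let $t$ exceed the diameter of $C$. Then $I(a_i,b_j)=(-\epsilon j^4,\epsilon i^4)$. Set
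$$B(a_i,b_j)=\begin{cases}(\epsilon(i-1)^4,\ \epsilon i^4),& i\ge j,\\ (-\epsilon j^4,\ -\epsilon(j-1)^4),& i<j,\end{cases}$$
and take $B=I$ for the pairs within each end of $C$. Let $A_0$ and $F_0$ be the contributions of the pairs $(a_i,b_j)$, each counted once. Then
$$\epsilon\|F_0\|^2=\sum_{k=1}^n\frac{k^2+(k-1)^2}{k^4-(k-1)^4}\sim\frac12\log n.$$
For $\epsilon(k-1)^4<|u|<\epsilon k^4$,
$$\epsilon A_0(u)=\sum_{i=k}^n\sum_{j=1}^n\frac1{i^4+j^4}\sim\frac{\pi}{4\sqrt2\,k^2}$$
as $k\to\infty$ and $n/k\to\infty$, because $\int_0^\infty(1+y^4)^{-1}dy=\pi/(2\sqrt2)$. Hence $\epsilon\|A_0\|^2\ge\{\pi^2/4+o(1)\}\log n$.

Now fix a large $n$. Replace $\epsilon$ by $\gamma\epsilon$ in the $b_j$ and in the sets on the negative axis, with $\gamma$ irrational and near 1. This changes $\|A_0\|/\|F_0\|$ arbitrarily little and makes the separations $b_j-a_i$ distinct, so Lemma 1 applies. The pairs within each end contribute functions whose norms stay bounded as $\epsilon\to0$, so they are negligible. This proves $\liminf\rho(t)\ge\pi^2/2$.

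(b) Describe a pair by its left point $x$ and its separation $r$, and put $f(x,r)=w(r)e(x,x+r)$. By (3), $V_e=[f,f]$ for a positive semidefinite symmetric form $[\cdot,\cdot]$. The form is given by a nonnegative measure that is invariant under a common translation of both pairs. Therefore
$$[f,f']=\int\Big\{\int f(x,r)f'(x+z,r')\,dx\Big\}\,\sigma(dz,dr,dr')$$
for a measure $\sigma\ge0$.

Put $f^-(x,r)=xf(x,r)/(1-r)$ and $f^+=f-f^-$. Define
$$g^-(x,r)=\int f^-(y,r)\frac{1_{(0,y)}(x)}y\,dy,\qquad g^+(x,r)=\int f^+(y,r)\frac{1_{(y,1-r)}(x)}{1-r-y}\,dy.$$
By (1), $g^-+g^+=w(r)/(1-r)$ on $(0,1-r)$, which is the rigid motion weight.

If intervals $I$ and $I'$ have distinct right endpoints $s$ and $s'$, then
$$\frac{|I\cap I'|}{|I|\,|I'|}\le\frac{1_I(s')}{|I|}+\frac{1_{I'}(s)}{|I'|}.$$
Apply this to $(0,y)$ and $(-z,y'-z)$, and integrate against $f^-(y,r)f^-(y',r')\,dy\,dy'\,d\sigma$. We obtain $[g^-,g^-]\le2[g^-,f^-]$. By the Cauchy–Schwarz inequality, $[g^-,g^-]\le4[f^-,f^-]$. The same argument with left endpoints applies to $g^+$. Since $[f^-,f^+]\ge0$,
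$$V_R\le2[g^-,g^-]+2[g^+,g^+]\le8\{[f^-,f^-]+[f^+,f^+]\}\le8V_e.\qquad\square$$

**Proof of Proposition 3.** Index the segments by their lengths $q$, so that $d\mu=du\,H(dq)$. Normalizing $H$ does not affect $\|M\|$. For $a<b$, we have $I(a,b)=\{(u,q):b-q<u<a\}$.

(a) Put
$$S(r)=P(Q>r),\qquad U(r)=E(Q-r)^+,\qquad J(r)=E\{(Q-r)^+\}^2.$$
Then $U'=-S$ almost everywhere, $J'=-2U$ and $\Delta=\sup_{0<r\le t}SJ/U^2\ge1$.

For the lower bound, take $g(u,q)=(q-r)^+1\{q<m,\ |u|<l\}$ and use pairs at separation $r$ with $a$ just to the right of $u$. For $q>r$ and $|u|<l-m-1$, this gives
$$Mg(u,q)\ge E[\{(Q-r)^+\}^2;Q<m]/U(r).$$
Letting $l\to\infty$ and then $m\to\infty$ yields $\|M\|^2\ge S(r)J(r)/U(r)^2$.

For the upper bound, fix $g\ge0$ and $u$, and let $G(q)$ be the value at $u$ of $M_1g(\cdot,q)$. In the rest of part (a), norms are those of $L^2(H)$. Define
$$f_r(q)=\frac{(q-r)^+}{U(r)},\qquad Z(r)=\int_{q>r}G\,dH,\qquad Y(r)=\int(q-r)^+G\,dH.$$
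Suppose $(u,q_0)\in I(a,b)$ and $r=b-a$. For $q>r$, the interval $(b-q,a)$ lies in an interval that contains $u$ and has length at most $(q-r)+(q_0-r)$. Hence
$$Mg(u,q_0)\le\sup_{0<r<\min(q_0,t)}\{\langle f_r,G\rangle+f_r(q_0)Z(r)\}.\tag{6}$$
We show that the right side has squared norm $\lesssim\Delta^2\|G\|^2$. Integrating over $u$ and using (i) then completes the proof.

Let $r_k=\min[t,\inf\{r\ge0:S(r)\le2^{-k}\}]$, and let $n$ be the first index with $r_n=t$. Write $J_k=J(r_k)$ and $U_k=U(r_k)$. For $k<n$, we have $S(r_k)\le2^{-k}$, while $S>2^{-k-1}$ to the left of $r_{k+1}$. Taking limits from the left gives
$$J_k/U_k^2\le2^k\Delta,\qquad1\le k\le n.\tag{7}$$
For $r_k\le r<r_{k+1}$, we have $U(r)\ge U_{k+1}+2^{-k-1}(r_{k+1}-r)$. Consequently
$$f_r\le F_k:=2^{k+1}1\{q>r_k\}+f_{r_{k+1}},\qquad\|F_k\|^2\lesssim2^k\Delta.$$

Put $z_k=2^{k/2}Z(r_k)$ for $k<n$, and $z_n=\|G\|$. The Gram matrix of the functions $2^{k/2}1\{q>r_k\}$, $k<n$, has entries at most $2^{-|k-k'|/2}$. It follows that $\sum_kz_k^2\lesssim\|G\|^2$. By (7), the squared norm of the right side of (6) is at most a constant times
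$$\sum_{k<n}\big\{2^{-k}\langle F_k,G\rangle^2+\|F_k\|^2Z(r_k)^2\big\}\lesssim\Delta\|G\|^2+\Delta\sum_{k=1}^n\frac{Y(r_k)^2}{J_k}.\tag{8}$$

Set $J_{n+1}=0$ and $d_i=J_i-J_{i+1}$. For $i<n$, we have $d_i\ge2^{-i-1}(r_{i+1}-r_i)^2$, so
$$Y(r_i)-Y(r_{i+1})\le(r_{i+1}-r_i)Z(r_i)\le(2d_i)^{1/2}z_i.$$
Also $Y(r_n)\le d_n^{1/2}z_n$. Since $\sum_{i=k}^nd_iJ_i^{-1/2}\le2J_k^{1/2}$, the Cauchy–Schwarz inequality gives
$$\frac{Y(r_k)^2}{J_k}\le4\sum_{i=k}^n\Big(\frac{J_i}{J_k}\Big)^{1/2}z_i^2.\tag{9}$$

Finally, the definition of $\Delta$ gives $-(\log U)'\le-\frac12\Delta(\log J)'$ almost everywhere on $(0,t)$. Combine this with (7) and $U_i^2\le S(r_i)J_i\le2^{1-i}J_k$. For $1\le k\le i\le n$, we get
$$(J_i/J_k)^\Delta\le U_i^2/U_k^2\le2\Delta\,2^{k-i}.$$
Therefore $\sum_{k\le i}(J_i/J_k)^{1/2}\lesssim\sum_{l\ge0}2^{-l/(2\Delta)}\lesssim\Delta$. By (9), the right side of (8) is $\lesssim\Delta^2\|G\|^2$.

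(b) By scaling, take $H(dq)=\exp(-q)\,dq$. The change of variables $x=\exp(u)$, $y=\exp(-u-q)$ carries $\mu$ to Lebesgue measure on $\{x,y>0,\ xy<1\}$. It carries $I(a,b)$ to the rectangle $(0,\exp a)\times(0,\exp(-b))$.

Thus $M$ is dominated by applying, in each coordinate in turn, the operator $g\mapsto\sup_{x'>x}x'^{-1}\int_0^{x'}|g|$. This is at most $x^{-1}\int_0^xg^*$, where $g^*$ is the decreasing rearrangement of $|g|$. Its norm is at most 2 by Hardy's inequality. Hence $\|M\|^2\le16$.

For the lower bound, take $a_i=\log(\epsilon i^2)$ and $b_j=-\log(\epsilon j^2)$ for $1\le i,j\le n$. In the new coordinates, let
$$B(a_i,b_j)=(\epsilon(i-1)^2,\epsilon i^2)\times(\epsilon(j-1)^2,\epsilon j^2).$$
The contributions $A_0$ and $F_0$ of these pairs are products of functions of one variable, and
$$\epsilon\|A_0\|=\sum_{i=1}^n\frac{2i-1}{i^2}\sim2\log n,\qquad\epsilon\|F_0\|=\sum_{i=1}^n\frac1{2i-1}\sim\frac12\log n.$$
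For fixed $n$, an arbitrarily small change in the numbers $j^2$ makes the separations $b_j-a_i$ distinct. Give the pairs within each end $B=I$; their contributions stay bounded as $\epsilon\to0$. Lemma 1 applies for every $t$ larger than the diameter of the cluster, so $\liminf_{t\to\infty}\rho(t)\ge16$. $\square$

**Proof of Proposition 4.** Take $p=1$. Part (a) follows from Proposition 1 and (i).

For (b), center the disk at the origin. Then $I(a,b)$ is the intersection of the open disks of radius $1/2$ about $a$ and $b$. Put
$$\ell=\tfrac12(1-|a-b|^2)^{1/2},\qquad\tau=1-|a-b|,$$
so that $2\ell^2\le\tau\le4\ell^2$. Use coordinates $(x,y)$ centered at $(a+b)/2$, with the $y$ axis through $a$ and $b$. The lens lies in the rectangle $|x|<\ell$, $|y|<\tau/2$. By convexity it contains the rectangle $|x|<\ell/2$, $|y|<\tau/4$. Its area is thus $\asymp\ell^3$.

*Upper bound.* Take $N=\lceil(1-t)^{-1/2}\rceil$ equally spaced directions. If $|a-b|\le t$, then $1/N\lesssim\ell$. The lens therefore lies in a rectangle of area $\lesssim\ell^3$ with a side in one of these directions. By (ii), $\|M\|\lesssim\log N$.

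*The cluster.* Fix a small absolute constant $\epsilon>0$. Let $m$ be the largest integer with $\epsilon16^{-m}>1-t$, and put $n=2^m$. For $t$ near 1, $m\asymp-\log(1-t)$. Define the $n$-point Cantor set
$$\Gamma=\Big\{\epsilon n^{-2}\sum_{i=1}^md_i4^{-i}:d_i\in\{0,1\}\Big\}.$$
Its points are at least $\epsilon n^{-4}>1-t$ apart. Let $\omega_k$ be the unit vector at angle $k/n$. Let $C$ consist of the $2n^2$ points
$$a_{k,z}=(z+\tfrac12)\omega_k,\qquad b_{k,z}=(z-\tfrac12)\omega_k,\qquad1\le k\le n,\ z\in\Gamma.$$
For distinct points within distance $t$, let $B(a,b)$ be the part of the lens where $\ell/4<|x|<\ell/2$. It has area $\asymp\ell^3$, and this rule respects translations. The three cases below show that no distance in $C$ equals $t$. By Lemma 1, it suffices to prove
$$\|F\|^2\lesssim mn^8\qquad\text{and}\qquad\|A\|^2\gtrsim m^3n^8.\tag{10}$$

*Pairs on the same side.* Pairs of two $a$'s or two $b$'s are at distance less than $1/2$, so $\ell\asymp1$. Their contribution to $F$ is $O(n^4)$ and is supported in a fixed bounded set. Its squared norm is $O(n^8)$.

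*Opposite sides of different diameters.* Consider $(a_{k,z},b_{k',z'})$ with $j=|k-k'|\ge1$, and put $\theta=j/n$. If $z=z'=0$, the distance is $\cos(\theta/2)$ and $\ell=\frac12\sin(\theta/2)$. The origin is then a tip of the lens, whose long axis is the line through the origin perpendicular to $\omega_k+\omega_{k'}$.

General $z,z'$ move the two points by at most $\epsilon n^{-2}\le\epsilon\theta^2$. This changes $\ell$ by a factor $1+O(\epsilon)$, and changes the center and direction of the lens by $O(\epsilon\theta^2)$. For small $\epsilon$, the distance remains less than $t$ and the origin has $|x|>3\ell/4$. Hence $|u|\asymp\theta$ throughout $B$, and $B$ lies within $O(\theta^2)$ of the line just described.

For a fixed value of $k-k'$, these lines are spaced by the angle $1/n$. A point $u$ with $|u|\asymp\theta$ is within $O(\theta^2)$ of only $O(j)$ of them. Each $(k,k')$ supplies $n^2$ pairs, each with density $O\{(n/j)^3\}$. The contribution to $F(u)$ is therefore at most a constant times
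$$n^2\sum_{j\asymp n|u|}j\,(n/j)^3\lesssim n^4/|u|.$$
It vanishes unless $1/n\lesssim|u|\lesssim1$, so its squared norm is $O(mn^8)$.

*Opposite sides of the same diameter.* The pair $(a_{k,z},b_{k,z'})$ is at distance $1-(z'-z)$. This is less than $t$ if $z<z'$, and is at least 1 otherwise. When $z<z'$, we have $|x|=|u\cdot\omega_k^\perp|$ and $z<u\cdot\omega_k<z'$ on the lens.

Say that the pair has level $i$ if $z$ and $z'$ first differ in digit $i$. Then $\ell\asymp\ell_i:=2^{-i}/n$, and $n^{-2}\le\ell_i\le n^{-1}$. Let $\zeta$ be the common truncation of $z$ and $z'$ after $i-1$ digits. There are $1/(2\ell_i)$ choices of $(k,\zeta)$, and each accounts for $4^{m-i}=n^4\ell_i^2$ pairs. For a suitable absolute constant $c$, the sets $B$ of these pairs lie in
$$P_{k,\zeta}=\{u:\ |u\cdot\omega_k-\zeta|\le\ell_i^2,\ \ \ell_i/c\le|u\cdot\omega_k^\perp|\le c\ell_i\}.$$
The contribution $F_i$ of level $i$ thus satisfies
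$$F_i\lesssim n^4\ell_i^{-1}\sum_{k,\zeta}1_{P_{k,\zeta}}.\tag{11}$$

We now count intersections among these sets. Two truncations that first differ in digit $l$ are $\asymp4^{-l}n^{-2}$ apart. Hence an interval of length $s\ge\ell_i^2$ contains $O(s^{1/2}/\ell_i)$ truncations. In particular, $P_{k,\zeta}$ meets $O(1)$ sets with the same $k$.

Suppose instead that $u\in P_{k,\zeta}\cap P_{k',\zeta'}$, where $j=|k-k'|\ge1$ and $\theta=j/n\ge\ell_i$. Both $u\cdot\omega_k$ and $u\cdot\omega_{k'}$ are $O(n^{-2})$, while $|u|\asymp|u\cdot\omega_k^\perp|\asymp\ell_i$. The identity
$$u\cdot\omega_{k'}=(u\cdot\omega_k)\cos\theta\pm(u\cdot\omega_k^\perp)\sin\theta$$
then gives $\theta\ell_i\lesssim n^{-2}$, that is, $j\lesssim2^i$. Moreover, $|\zeta-\zeta'|\le2\ell_i^2+\theta|u|\lesssim\theta\ell_i$. This leaves $O\{(\theta/\ell_i)^{1/2}\}$ choices of $\zeta'$ for each $k'$. Each intersection lies in two strips of width $2\ell_i^2$ crossing at angle $\theta$, so it has area $O(\ell_i^4/\theta)$. Since $\theta/\ell_i=2^ij$,
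$$\sum_{k',\zeta'}|P_{k,\zeta}\cap P_{k',\zeta'}|\lesssim\ell_i^3\Big\{1+\sum_{1\le j\lesssim2^i}(2^ij)^{-1/2}\Big\}\lesssim\ell_i^3.$$
By (11), $\|F_i\|^2\lesssim n^8\ell_i^{-2}\cdot\ell_i^{-1}\cdot\ell_i^3=n^8$. Each $F_i$ is supported where $|u|\asymp\ell_i$, so the supports for different levels have bounded overlap. Hence $\|\sum_iF_i\|^2\lesssim mn^8$. This completes the first half of (10).

*The rigid motion sum.* Let $g(u)=(|u|+n^{-2})^{-1}1\{|u|<1\}$, so that $\|g\|^2\lesssim m$. On a lens of level $i$, we have $|u|\le|x|+n^{-2}$. Integrating over the inscribed rectangle shows that, for $i\le m/2$ and large $m$, the average of $g$ over the lens is
$$\gtrsim\ell^{-1}\log(1+n^2\ell/4)\gtrsim m/\ell_i.$$
There are $n^4\ell_i/2$ pairs of level $i$. Summing over $i\le m/2$ gives $\langle A,g\rangle\gtrsim m^2n^4$. Therefore $\|A\|^2\gtrsim m^3n^8$, which is the second half of (10). $\square$

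**Proof of Proposition 5.** Take $p=1$, and let $\theta=|W|/|W-W|$, where $W-W=\{x-y:x,y\in W\}$. Let $f\ge0$ be bounded and supported in $W$. By stationarity and convexity, convolving $f$ with the uniform density on $W-W$ cannot increase the variance of $\sum_{x\in X}f(x)$. The convolution is nonnegative and equals $\int f/|W-W|$ on $W$. Since $\kappa_2\ge0$,
$$\operatorname{var}\sum_{x\in X}f(x)\ge\theta^2\Big(\int f\Big)^2\operatorname{var}\hat\lambda.\tag{12}$$

Taking $f=h/K_0$ gives $\operatorname{var}\breve\lambda\ge\theta^2\operatorname{var}\hat\lambda$. Next take $f(y)=\sum_{a\in C}\phi(a-u,y)$, whose integral is $\sum_{a\in C}h(a-u)$. Integrating (12) against $2\,du\,\nu(dC)$ gives
$$D_e\ge2\theta^2K_0^2\operatorname{var}\hat\lambda\,\operatorname{var}\breve\lambda.$$

Suppose $k$ translates of $W$ cover $W+W-W$. The ball of radius $t$ lies in $W-W$ and $w\le1$, so
$$|W|\lambda^2(K_w-K_0)\le\operatorname{cov}\{X(W),X(W+W-W)\}\le k|W|^2\operatorname{var}\hat\lambda.$$
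Combining these three inequalities with (2) and $K_w-K_0=\xi K_0$ yields
$$\max\{\operatorname{var}(\hat\psi-\psi),\operatorname{var}(\breve\psi-\psi)\}\le\eta^2D_e,\qquad\eta^2=2k\theta^{-4}|W|\,\xi/K_0.$$

This holds for every correction, including the rigid motion correction. Let $V'$ and $V''$ each denote either $\hat V$ or $\breve V$. By the triangle inequality, (5) and $D_e\le V_e''$,
$$\sqrt{V_R'}\le\sqrt{V_R}+\eta\sqrt{D_R}\le\|M\|\big(\sqrt{V_e}+\eta\sqrt{D_e}\big)\le\|M\|(1+2\eta)\sqrt{V_e''}.\qquad\square$$

**Proof of Proposition 6.** Take $p=1$ and $\alpha=1/(8t\xi_0)$. Let $C_n$ consist of $n$ points within $1/n$ of 0, and put $\nu=\alpha\delta_{C_n}+\alpha n\delta_{\{0\}}$. For large $n$,
$$\lambda=2\alpha n,\qquad\lambda^2\{K(t)-2t\}=\alpha n(n-1).$$
Hence $2\lambda\{K(t)-2t\}=n-1$, $2\lambda K_0=n/\xi_0$ and $\xi\to\xi_0$.

Apply (4) with the linear terms in (2). After division by $n^2$ and the substitution $x=-u$, the functions belonging to the cluster $C_n$ converge in $L^2$. The limits for $\hat\psi$, $\breve\psi$ and $\tilde\psi$ vanish off $(0,1)$, and on $(0,1)$ they are, respectively,
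$$0,\qquad1-\frac{h(x)}{2t},\qquad\frac1{\xi_0}\Big\{\frac{h(x)}{2t}-1\Big\}.$$
The isolated events contribute $O(n^3)$ to the first term of (4). The second term satisfies
$$n^{-4}D_R\to2\alpha^2\iint\phi^2=-4\alpha^2\log(1-t)=:D.$$
Thus $n^{-4}(\hat V_R,\breve V_R,\tilde V_R)\to(D,\ D+\alpha\beta,\ D+\alpha\beta/\xi_0^2)$. Since $\alpha\beta/D=b_t\xi_0$, the result follows. $\square$
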